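# A Polynomial Lower Bound on the Number of Exact Newton Steps of Randomized Methods for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider methods for linear optimization that access the constraint matrix only through matrix-vector products and exact solutions of primal-dual Newton systems. The iterates may be arbitrary positive vectors, the right-hand sides are arbitrary, and randomization and all other computations are free. We show that every such method needs $\Omega(n^{1/8}/\log^{7/8}n)$ steps on some solvable problem with $n$ variables, whose data and solution are bounded by polynomials in $n$, merely to bring the norm of the primal residual down to 1. More generally, if each round may contain $p$ systems with $q$ different scalings, then $\Omega\big((n/(pq^3\log^7n))^{1/8}\big)$ rounds are needed. The exponent $1/8$ does not match the exponent $1/2$ of the classical upper bound.

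**Keywords:** Linear optimization, infeasible interior-point method, Newton system, randomized algorithm, lower bound.

**AMS Subject Classification:** 90C05, 90C51, 90C60

## 1 Introduction

Since the work of Karmarkar [11], the efficiency of an Interior-Point Method (IPM) for Linear Optimization (LO) has been measured by the number of linear systems that it solves. We deal with the pair of problems

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. The linear systems in question are the *Newton systems*

$$A\Delta x=r_b,\qquad A^T\Delta y+\Delta s=r_c,\qquad s\Delta x+x\Delta s=r, \tag{1}$$

with $x>0$ and $s>0$.

Feasible IPMs gain a constant factor in accuracy with $O(\sqrt n)$ linear systems, as was first shown by Renegar [16]. The self-dual embedding [20] gives the same bound when no feasible point is known. Roos [17] designed an infeasible IPM (IIPM) that needs $O(n)$ full Newton steps for each such gain, and he conjectured that $O(\sqrt n)$ would suffice. Gu and Roos [8] later refuted the estimate by which he hoped to prove this.

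The method in [17] is obtained by changing the right-hand side of (1), so that the step aims at a perturbed problem. This shows how much freedom one has once feasibility is given up. Every positive pair $(x,s)$ is feasible for some perturbed problem, and every right-hand side can be read as a change of the perturbation. One may therefore ask whether a sufficiently clever use of this freedom could bring the number of Newton systems down to a power of $\log n$. We show that it cannot, even if the choices are made at random.

Lower bounds are known for particular classes of IPMs. Todd and Ye [19] obtained $\Omega(n^{1/3})$ iterations for a class of long-step methods. Redundant Klee–Minty cubes yield bounds close to $\sqrt n$ for methods that stay near the central path [6, 14]. Tropical constructions with very large coefficients apply to the central path of any self-concordant barrier [1]. These results do not cover a method that leaves the path, or that changes the path as it proceeds. That possibility is real: Lee and Sidford [13] use Newton systems with random right-hand sides to reweight the barrier, and so remove the effect of redundant constraints.

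Lower bounds for arbitrary methods are known when only matrix-vector products are available. See [12] for deterministic methods for matrix games, and [3, 18] for randomized methods for linear systems and eigenvectors. Products are much weaker than (1), however. A single Newton system may carry information through the whole matrix, and its solution is not chosen by the method but depends on all entries of $A$. We know of no published polynomial lower bound for all randomized methods that solve (1) exactly.

Our main result, Theorem 2.1, gives such a bound, provided that $A$ is accessed only through (1) and matrix-vector products. It also covers methods that solve many systems at once. For example, suppose that each iteration consists of one factorization and one batch of $p$ right-hand sides. Then a polylogarithmic number of iterations is possible only if $p\ge n/\log^{O(1)}n$. This condition is sharp up to the logarithmic factor, because such batches suffice to read all of $A$. It may be compared with the recent method of Jiang, Kyng and Zöcklein [10], which takes only $O(\log(n/\varepsilon))$ iterations but computes a full inverse in each of them.

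The hard problems are chains in which each link reveals the next one. This principle goes back to Nemirovski and Yudin [15], and a chain of rank-one terms is also used in [12]. Our links are sparse submatrices planted in Gaussian noise, a model familiar from statistics [4]. Likelihood comparisons for planted matrices under adaptive products appear in [18]. Three further arguments are needed here. We describe the conditional law of the matrix after exact solves. We compare likelihoods by replacing part of a planted set by a sparser vector with the same observed moments. Finally, we show that a Newton system cannot pass a signal through a sufficiently tall link.

Section 2 defines the class of methods and states the result. The hard problems are constructed in Section 3 and analysed in Section 4. Section 5 contains concluding remarks, and the Appendix contains three technical lemmas.

We use the following notation. The symbol $\|\cdot\|$ stands for the 2-norm of a vector and for the Frobenius norm of a matrix or a tuple of matrices. Products and quotients of vectors are componentwise, and $e$ is an all-one vector. The indicator vector of a set $S$ is $\chi(S)$, and $P_F$ is the orthogonal projection onto a subspace $F$. Logarithms are natural. We use without comment that the unit sphere in a space of dimension $h$ has a $\delta$-net with at most $(1+2/\delta)^h$ points.

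## 2 Methods based on Newton systems

### 2.1 Definition

A *query* consists of positive vectors $x,s\in\mathbf R^n$, right-hand sides $r_b,r_c,r$, and vectors $u\in\mathbf R^n$, $v\in\mathbf R^m$. Its *answer* is the exact solution $(\Delta x,\Delta y,\Delta s)$ of (1), together with $Au$ and $A^Tv$. We call $s/x$ the *scaling* of the query. A $(p,q)$-*method* is any procedure of the form given in Figure 1.

> **Input:** $m$, $n$, $b$, $c$ and a random seed.
>
> **for** $t=1,\dots,T$ **do**
>
> &emsp; choose $p$ queries that have at most $q$ different scalings;
>
> &emsp; receive the $p$ answers;
>
> **Output:** a vector $x\in\mathbf R^n$.

Figure 1: A $(p,q)$-method with $T$ rounds.

The queries and the output are arbitrary Borel functions of the input and the earlier answers. No feasibility, centrality or step size condition is imposed. The algorithm of [17] is a $(1,1)$-method.

### 2.2 The lower bound

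**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $p,q,T\ge1$ be integers such that*

$$C\,p\,q^3\,T^8\log^7n\le n. \tag{2}$$

*For every randomized $(p,q)$-method with $T$ rounds there is a problem $(P)$ with $n$ variables such that*

*(i) $A$ has full row rank, $c=0$, and the entries of $A$ and $b$ are at most $n^2$ in absolute value;*

*(ii) $(P)$ and $(D)$ have optimal solutions with $\|x^*+s^*\|_\infty\le n$;*

*(iii) the probability that the output satisfies $x\ge0$ and $\|b-Ax\|\le1$ is at most $1/n$.*

These problems satisfy the assumption of [17] with $\zeta=n$. At the starting point $\zeta(e,0,e)$, the duality gap and the residuals are bounded by a polynomial in $n$. So $O(\log n)$ reductions by a constant factor bring them below 1, and we obtain the following consequence.

**Corollary 2.2** *Suppose that a $(1,1)$-method keeps its iterates nonnegative and, whenever $\|x^*+s^*\|_\infty\le\zeta$ and it is started at $\zeta(e,0,e)$, halves the norm of the primal residual every $K$ rounds. Then $K=\Omega(n^{1/8}/\log^{15/8}n)$.*

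## 3 A family of hard problems

### 3.1 The random matrices

We do not try to optimize constants. Put

$$L=\lceil\log n\rceil,\qquad N=4T+1,\qquad k=2pqT,\qquad \ell=30kL,\qquad \rho=3\cdot10^{11}T^2L^2,$$

$$\sigma=\rho\ell,\qquad w=\rho^2\ell,\qquad d=4000\,qw,\qquad W=\rho qd,\qquad \gamma=\frac{\sqrt k}{10^3\ell},\qquad \beta=4\sqrt{\sigma L}.$$

These values satisfy

$$\gamma^2\sigma=10^4T^2L,\qquad \frac{\sigma^2}{w}=\ell,\qquad \frac{\sigma qd}{W}=\ell,\qquad \gamma^2\ell\le1. \tag{3}$$

We have $NW=O(pq^3T^8L^7)$. We choose $C$ so that (2) implies $NW\le n$.

There are $N$ *layers*. Layer $j$ has width $w_j=w$ if $j$ is odd, and $w_j=W$ if $j$ is even. It carries a set $S_j\subseteq\{1,\dots,w_j\}$ of size $\sigma$, and we write $\chi_j=\chi(S_j)$. We fix $S_1=\{1,\dots,\sigma\}$. The other sets are independent and uniformly distributed. For $1\le j<N$ let

$$M_{j,j+1}=G_{j,j+1}+\gamma\,\chi_j\chi_{j+1}^T\in\mathbf R^{w_j\times w_{j+1}},\qquad M_{j+1,j}=M_{j,j+1}^T. \tag{4}$$

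The entries of the matrices $G_{j,j+1}=G_{j+1,j}^T$ are independent standard normal variables, independent of the sets. The tuple $M=(M_{j,j+1})_{j<N}$ is a point of a Euclidean space $\mathcal E$.

### 3.2 The problem and its solutions

The variables are $x_j\in\mathbf R^{w_j}$ for all $j$, and $\bar x_j\in\mathbf R^w$ for odd $j$. All of them are nonnegative, and the objective is zero. The constraints are $\chi_1^Tx_1=\sigma$ and

$$x_j+\bar x_j=e,\qquad e^Tx_j=\sigma\qquad(j\text{ odd}), \tag{5}$$

$$M_{j,j-1}x_{j-1}-M_{j,j+1}x_{j+1}+x_j=\beta e\qquad(j\text{ even}). \tag{6}$$

There are at most $NW$ variables. We bring their number up to $n$ by adding variables that are constrained to equal 1.

The vector $b$ is not random. The matrix $A$ has full row rank for every $M\in\mathcal E$. Indeed, the rows $\chi_1^Tx_1=\sigma$ and $e^Tx_j=\sigma$ are independent, and every other row contains a variable that occurs nowhere else.

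We call the problem *regular* if $\|M\|\le n^2$ and, for every even $j$, the entries of

$$G_{j,j-1}\chi_{j-1}-G_{j,j+1}\chi_{j+1},\qquad G_{j-1,j}\chi_j,\qquad G_{j+1,j}\chi_j$$

are at most $\beta$ in absolute value.

**Lemma 3.1** *The problem is regular with probability at least $1/2$. A regular problem has properties (i) and (ii) of Theorem 2.1.*

**Proof:** There are at most $2n$ entries to consider. Each is normal with variance at most $2\sigma$, so it exceeds $\beta$ in absolute value with probability at most $2n^{-4}$. The rank-one terms in (4) have total norm at most $N\sigma\le n$, and $\mathbf E\|G\|^2\le n^2$. Hence $\|M\|>n^2$ has probability at most $4n^{-2}$. This proves the first statement.

For a regular problem, (i) is clear. Take $x_j=\chi_j$ for odd $j$. The rank-one terms cancel in (6), and the vectors $x_j$ with $j$ even then have entries in $[0,2\beta]$. Together with $y=0$ and $s=0$ this gives (ii). □

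The next lemma shows that an approximate solution must exhibit the set in the middle layer $j^*=2T+1$.

**Lemma 3.2** *Let the problem be regular, $x\ge0$ and $\|b-Ax\|\le1$. Let $\omega$ be the componentwise minimum of $x_{j^*}$ and $e$. Then $\|\omega\|_1\le2\sigma$ and $\chi_{j^*}^T\omega\ge\sigma/2$.*

**Proof:** For odd $j$ put $X_j=\chi_j^Tx_j$. We have $\|x_j\|_1\le\sigma+1\le2\sigma$ and $X_1\ge\sigma-1$. For even $j$, add the rows of (6) that are indexed by $S_j$. Since $x_j\ge0$, regularity gives

$$\gamma\sigma(X_{j-1}-X_{j+1})\le\sigma\beta+\sqrt\sigma+\beta\|x_{j-1}\|_1+\beta\|x_{j+1}\|_1\le6\sigma\beta.$$

By (3) it follows that $X_{j^*}\ge\sigma-1-6T\beta/\gamma=0.76\sigma-1$. By (5) we have $\|x_{j^*}-\omega\|\le1$. Therefore $\chi_{j^*}^T\omega\ge0.76\sigma-1-\sqrt\sigma\ge\sigma/2$. □

### 3.3 Idea underlying the construction

If $\chi_{j-1}$ is known, then $S_j$ is easily found: it indexes the large entries of $M_{j,j-1}\chi_{j-1}$. Selecting these entries is a nonlinear operation, however. In the 2-norm they are dominated by the noise in the other entries.

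We prove two things. First, as long as the method has used no vector that correlates well with $\chi_{j-1}$ or $\chi_{j+1}$, it knows very little about $S_j$. Second, if it knows very little about the set in a wide layer, then its next scalings cannot separate that set from the noise. Together these facts show that the hidden part of the chain shrinks by at most two layers at each end in one round.

## 4 Analysis

Until the end of Section 4.5 we fix the seed, so that the method is deterministic. Probabilities refer to the random problem.

### 4.1 What the method knows

With every query we associate two vectors in each layer $j$. If $j$ is odd, these are the parts of $\Delta x$ and $u$ that belong to the variables $x_j$. If $j$ is even, they are the parts of $\Delta y$ and $v$ that belong to the rows (6). Let $U_j^t\subseteq\mathbf R^{w_j}$ be the span of these vectors over the first $t$ rounds. Then

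$$\dim U_j^t\le2pt\le k/q.$$

We write $P_j$ for the projection onto $U_j^t$ when $t$ is clear.

The *record* $\tau$ at time $t$ consists of all queries and answers so far, together with the products of $M_{j-1,j}$ and $M_{j+1,j}$ with the vectors associated to layer $j$, for all $j$. So the record contains at least what the method has seen.

For $E\in\mathcal E$ let $E^1$ be the tuple with blocks $(I-P_j)E_{j,j+1}(I-P_{j+1})$, and let $E^0=E-E^1$. This is an orthogonal decomposition. The record determines $M^0$. Conversely, the recorded products suffice to verify all answers, and (1) has a unique solution. Hence the tuples that produce the record $\tau$ form the affine space

$$\mathcal F_\tau=\{M^0+E^1: E\in\mathcal E\}.$$

If only products were allowed, the conditional law of $M$ on $\mathcal F_\tau$, for given sets $S_j$, would be Gaussian. Exact solves destroy this property, but only by a polynomial factor. Let $\operatorname{rk}(E)$ be the sum of the ranks of the $N-1$ blocks of $E$.

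**Lemma 4.1** *For each $t\le T$ there are a measure $\nu$ on the records and polynomials $J_\tau$ on $\mathcal F_\tau$ such that, for every Borel function $f\ge0$,*

$$\int_{\mathcal E}f(M)\,dM=\int\!\!\int_{\mathcal F_\tau}f(M)\,|J_\tau(M)|\,dM\,d\nu(\tau).$$

*On every line in $\mathcal F_\tau$ with direction $E$, the degree of $J_\tau$ is at most $(k/q)\operatorname{rk}(E)$.*

**Proof:** Apply Lemma A.1 to the $pt$ queries in turn, and multiply the resulting polynomials. Their degrees add up to at most $2pt\operatorname{rk}(E)$. □

Suppose that $M$ is Gaussian with identity covariance and an arbitrary mean $\mu\in\mathcal E$. By Lemma 4.1 the record then has the following probability density with respect to $\nu$:

$$f_\mu(\tau)=c_\tau\exp\big(-\tfrac12\|M^0-\mu^0\|^2\big)\ \mathbf E\,\big|J_\tau(M^0+\mu^1+\Gamma^1)\big|. \tag{7}$$

Here $\Gamma$ is standard Gaussian in $\mathcal E$, and $c_\tau$ does not depend on $\mu$. Moreover, given the record, $M$ is distributed as

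$$M^0+\mu^1+\Gamma^1,\quad\text{with the law of }\Gamma\text{ reweighted by }|J_\tau(M^0+\mu^1+\Gamma^1)|. \tag{8}$$

We say that layer $j$ is *quiet* at time $t$ if

$$\|P_j\chi_j\|\le10^3\sqrt\ell.$$

For $1<j<N$, layer $j$ is *shielded* at time $t$ if both its neighbours are quiet at time $t$ and $\|M^0\|\le n^2$. Whether layer $j$ is shielded is determined by the record and the sets $S_i$ with $i\ne j$.

### 4.2 Guessing a part of a hidden set

**Lemma 4.2** *Let $1<j<N$ and $t\le T$. Let $K$ be a set of $\ell$ indices in layer $j$ that depends only on the record at time $t$ and on independent randomness. Then*

$$\Pr\big(\text{layer }j\text{ is shielded at time }t\text{ and }K\subseteq S_j\big)\le(15\sigma/w_j)^\ell.$$

**Proof:** Fix the independent randomness and the sets $S_i$ with $i\ne j$. For $z\in\mathbf R^{w_j}$, let $\mu(z)$ be the tuple of rank-one terms in (4), with $\chi_j$ replaced by $z$. Write $f_z=f_{\mu(z)}$. Note that

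$$\|\mu(z)-\mu(z')\|=\gamma\sqrt{2\sigma}\,\|z-z'\|\le\sqrt n\,\|z-z'\|. \tag{10}$$

Consider a record for which layer $j$ is shielded and $K\subseteq S_j$. We shall replace the part $\chi(K)$ of $\chi_j$ by a much sparser vector, without losing much likelihood.

Put $h=\sum_{i=j\pm1}M^0_{j,i}\chi_i$. Expanding the square, we find for $\psi(z):=\frac12\|M^0-\mu(z)^0\|^2$ that

$$\psi(z)=\text{const}-\gamma h^Tz+\frac{\gamma^2}2\sum_{i=j\pm1}\Big(\|P_jz\|^2\big(\sigma-\|P_i\chi_i\|^2\big)+\|z\|^2\|P_i\chi_i\|^2\Big). \tag{11}$$

Let $Z=U_j^t+\operatorname{span}\{e,h\}$, and consider the polytope of all $\xi$ that are supported on $K$ and satisfy

$$0\le\xi\le(\ell/k)e,\qquad \xi-\chi(K)\perp Z.$$

It contains $\chi(K)$. Let $\xi$ be a vertex. At most $\dim Z\le k+2$ of its entries lie strictly between the bounds. Since $e^T\xi=\ell$, at most $k$ entries equal the upper bound. So $\xi$ has at most $3k$ nonzero entries, and $\|\xi\|^2\le\ell^2/k$.

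Put $z=\chi(S_j\setminus K)+\xi$. The only term of (11) that differs at $z$ and at $\chi_j$ is the one with $\|z\|^2$. Both neighbours are quiet, so

$$\psi(z)-\psi(\chi_j)\le\gamma^2\cdot10^6\ell\cdot\frac{\ell^2}k=\ell.$$

Now round the entries of $\xi$ down to multiples of $n^{-4}$. Call the result $\hat\xi$, and put $\hat z=\chi(S_j\setminus K)+\hat\xi$. The vector $\hat\xi$ belongs to a fixed set $\Xi$, namely the set of all vectors that have at most $3k$ nonzero entries, each a multiple of $n^{-4}$ in $[0,\ell/k]$. We have $|\Xi|\le n^{18k}$.

By (10), $\|\mu(z)-\mu(\hat z)\|\le n^{-3}$. Also $\|M^0\|\le n^2$ and $\|\mu(z)\|\le n+2\ell\sqrt n\le n^2$. Hence $\psi(\hat z)\le\psi(z)+1$.

It remains to compare the expectations in (7). The tuple $E=(\mu(\chi_j)-\mu(\hat z))^1$ has $\operatorname{rk}(E)\le2$ and $\|E\|\le2\ell\sqrt n\le n^2$. Condition on the part of $\Gamma^1$ that is orthogonal to $E$. What remains is a polynomial of degree at most $2k$ in one standard normal variable. By Lemma A.2(ii), shifting this variable by $\|E\|$ increases the expected absolute value by a factor of at most $n^{6k}$. Altogether,

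$$f_{\chi_j}(\tau)\le e^{\ell+1}n^{6k}\sum_{\xi'\in\Xi}f_{\chi(S_j\setminus K)+\xi'}(\tau).$$

For a fixed record, the map $S_j\mapsto S_j\setminus K$ is injective on the sets that contain $K$. The probability in the lemma is therefore at most

$$\binom{w_j}\sigma^{-1}e^{\ell+1}n^{6k}\sum_{|S'|=\sigma-\ell}\ \sum_{\xi'\in\Xi}\int f_{\chi(S')+\xi'}\,d\nu .$$

Every integral equals 1. Moreover, $e^{\ell+1}n^{24k}\le e^{2\ell}$ and $\binom{w_j}{\sigma-\ell}/\binom{w_j}\sigma\le(2\sigma/w_j)^\ell$. Since $2e^2<15$, the lemma follows. □

### 4.3 Bounds for weights and subspaces

**Lemma 4.3** *Let $1<j<N$ and $t\le T$. Let the vector $\omega\in[0,1]^{w_j}$ and the subspace $F\subseteq\mathbf R^{w_j}$ be functions of the record at time $t$, with $\dim F\le5k$.*

*(i) With probability at most $e^{-\ell}$, layer $j$ is shielded at time $t$ and*

$$\chi_j^T\omega>\ell+41\sigma\|\omega\|_1/w_j.$$

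*(ii) With probability at most $e^{-\ell/2}$, layer $j$ is shielded at time $t$ and $\|P_F\chi_j\|>86\sqrt\ell$.*

**Proof:** (i) Draw $\ell$ indices independently, with probabilities proportional to $\omega$. If they are distinct, let them form $K$. Otherwise, or if $\omega=0$, take $K=\{1,\dots,\ell\}$. If the inequality in (i) holds, then $K\subseteq S_j$ with conditional probability at least

$$\left(\frac{\chi_j^T\omega-\ell}{\|\omega\|_1}\right)^\ell\ge\left(\frac{41\sigma}{w_j}\right)^\ell.$$

By Lemma 4.2, the event in (i) has probability at most $(15/41)^\ell\le e^{-\ell}$.

(ii) Let $a$ be a unit vector that depends on the record. Its entries of absolute value larger than $\ell^{-1/2}$ contribute at most $\sqrt\ell\,\|a\|^2=\sqrt\ell$ to $\chi_j^Ta$. For the other entries put $\omega_\alpha=\sqrt\ell\,|a_\alpha|$, and put $\omega_\alpha=0$ elsewhere. Then $\|\omega\|_1\le\sqrt{\ell w_j}$. Outside the event in (i), a shielded layer thus satisfies

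$$\chi_j^Ta\le2\sqrt\ell+41\sigma/\sqrt{w_j}\le43\sqrt\ell,$$

where we used (3). Apply this to the points of a $\frac12$-net in the unit sphere of $F$. There are at most $5^{5k}\le e^{\ell/2}$ of them, and $\|P_F\chi_j\|$ is at most twice the largest value of $\chi_j^Ta$ on the net. □

Taking $F=U_j^t$, we see that a shielded layer is almost certainly quiet. This does not yet limit the progress in one round, because many consecutive layers might cease to be quiet together. The next section rules that out.

### 4.4 Effect of one round on a wide layer

**Lemma 4.4** *Let $j$ be even and $t<T$. The probability that layer $j$ is shielded at time $t$ but not quiet at time $t+1$ is at most $4e^{-\ell/2}$.*

**Proof:** All projections and decompositions refer to time $t$. We write $\chi=\chi_j$ and

$$M_j=\big[M_{j,j-1}\ \ M_{j,j+1}\big]\in\mathbf R^{W\times2w},\qquad \hat\chi=(\chi_{j-1};\chi_{j+1}),\qquad Q=\operatorname{diag}(P_{j-1},P_{j+1}).$$

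The matrices $M^0_j$ and $\Gamma_j$ are formed from $M^0$ and $\Gamma$ in the same way. By (8), given the record and all sets $S_i$, we may write

$$M_j=M_j^0+(I-P_j)(\Gamma_j+\gamma\chi\hat\chi^T)(I-Q). \tag{12}$$

Here $\operatorname{rank}M_j^0\le3k/q$.

*The form of the new vectors.* Consider a query in round $t+1$. The variables $x_j$ are the slack variables of (6), so (1) contains the equations

$$\Delta x_j=r_{b,j}-M_j(\Delta x_{j-1};-\Delta x_{j+1}),\qquad \Delta y_j+\Delta s_j=r_{c,j},\qquad s_j\Delta x_j+x_j\Delta s_j=r_j.$$

Eliminating $\Delta x_j$ and $\Delta s_j$, we obtain

$$\Delta y_j\in a_0+D\operatorname{range}(M_j),\qquad D=\operatorname{diag}(s_j/x_j),$$

where $a_0$ and $D$ are determined by the record at time $t$. At most $q$ different matrices $D_1,\dots,D_q$ occur in the round.

Let $F$ be the span of $U_j^t$, the $p$ vectors $a_0$, the layer-$j$ parts of the $p$ vectors $v$, and the spaces $D_i(\operatorname{range}M_j^0+U_j^t)$. It is determined by the record at time $t$, and $\dim F\le5k$. By (12),

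$$U_j^{t+1}\subseteq F+\sum_{i=1}^qD_i(\Gamma_j+\gamma\chi\hat\chi^T)\ker Q. \tag{13}$$

*Flattening the scalings.* Apply Lemma A.3, with threshold $1/d$, to the $W\times q$ matrix whose columns are the diagonals of the $D_i$. This gives a diagonal matrix $0\preceq\Theta\preceq I$ that differs from $I$ only on a set $H$ of at most $qd$ indices. Let $E_1,\dots,E_{q'}$, with $q'\le q$, be diagonal matrices that form an orthonormal basis for the span of the $\Theta D_i$. Then the numbers $\lambda_\alpha=\sum_i(E_i)_{\alpha\alpha}^2$ satisfy

$$\lambda_\alpha\le1/d,\qquad \sum_\alpha\lambda_\alpha\le q.$$

We apply Lemma 4.3 to the weights $\chi(H)$ and $d\lambda$ and to the subspace $\Theta F$, and we use (3). Outside an event of probability $3e^{-\ell/2}$, if layer $j$ is shielded, then

$$|S_j\cap H|\le42\ell,\qquad \chi^T\lambda\le42\ell/d,\qquad \|P_{\Theta F}\chi\|\le86\sqrt\ell. \tag{14}$$

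We now condition on a record and on sets $S_i$ for which (14) holds. Put $\Pi=I-P_{\Theta F}$ and $\eta=\Pi\chi$. Then $\|\eta\|\le\sqrt\sigma$, and the triangle inequality gives

$$\Big(\sum_\alpha\lambda_\alpha\eta_\alpha^2\Big)^{1/2}\le\sqrt{42\ell/d}+86\sqrt{\ell/d}\le93\sqrt{\ell/d}. \tag{15}$$

By (13), for every $a\in U_j^{t+1}$ there is a vector $z=(z_1;\dots;z_{q'})$, with $z_i\in\ker Q$, such that

$$\Pi\Theta a=\Pi\big(g(z)+h(z)\big),\qquad g(z)=\sum_iE_i\Gamma_jz_i,\qquad h(z)=\gamma\sum_i(\hat\chi^Tz_i)E_i\chi. \tag{16}$$

*The signal $h(z)$.* By the Cauchy–Schwarz inequality, (14) and $d\ge4000\sigma^2/\ell$,

$$\|h(z)\|^2\le2\gamma^2\sigma\,\chi^T\lambda\,\|z\|^2\le\frac{84\gamma^2\sigma\ell}d\|z\|^2\le\frac\ell\sigma\|z\|^2.$$

Hence

$$\|h(z)\|\le0.1\|z\|,\qquad |\eta^Th(z)|\le\sqrt\ell\,\|z\|. \tag{17}$$

*The noise $g(z)$.* Fix a unit vector $z$, and suppose first that $\Gamma$ is standard Gaussian. The entries of $g(z)$ are then independent centered normal variables. Entry $\alpha$ has variance $\|\sum_i(E_i)_{\alpha\alpha}z_i\|^2\le\lambda_\alpha$. These variances add up to 1, because the $E_i$ are orthonormal. Hence

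$$1-5k/d\le\mathbf E\|\Pi g(z)\|^2\le1.$$

Moreover, $\|\Pi g(z)\|$ is a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector. We use the Gaussian Poincaré and concentration inequalities [2]. Its variance is at most $1/d$, so its mean lies in $[0.9,1]$. It deviates from this mean by more than $0.1$ with probability at most $2e^{-d/200}$. By (15), the normal variable $\eta^Tg(z)$ exceeds $93\sqrt\ell$ in absolute value with probability at most $2e^{-d/2}$. Thus

$$0.8\le\|\Pi g(z)\|\le1.1,\qquad |\eta^Tg(z)|\le93\sqrt\ell \tag{18}$$

fails with probability at most $4e^{-d/200}$.

We must account for the reweighting in (8). Let $R$ be the projection onto the span of the $z_i$. The event (18) depends only on $\Gamma_jR$. Changing $\Gamma_jR$, with the rest of $\Gamma$ fixed, changes two blocks of $\Gamma^1$ by matrices of rank at most $q$. So $J_\tau$ is a polynomial of degree at most $2k$ in $\Gamma_jR$. Apply Lemma A.2(i) conditionally on the rest of $\Gamma$, and then integrate. This shows that, under the law (8), the event (18) fails with probability at most

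$$3^{2k}\big(4e^{-d/200}\big)^{1/2}=2\cdot9^ke^{-10qw}.$$

The vector $z$ ranges over a space of dimension at most $2qw$. So (18) holds on a $\frac14$-net of its unit sphere, except with probability

$$9^{2qw}\cdot2\cdot9^ke^{-10qw}\le e^{-\ell}.$$

In that case $\|\Pi g(z)\|\le\frac43\cdot1.1\|z\|$ for all $z$. Approximating by points of the net, we obtain for all $z$ that

$$\|\Pi g(z)\|\ge0.4\|z\|,\qquad |\eta^Tg(z)|\le124\sqrt\ell\,\|z\|. \tag{19}$$

*Conclusion.* Let $a\in U_j^{t+1}$ be a unit vector, and let $z$ be as in (16). By (17) and (19) we have $1\ge\|\Pi\Theta a\|\ge0.3\|z\|$. Therefore

$$\begin{aligned}\chi^Ta&=\chi^T(I-\Theta)a+(P_{\Theta F}\chi)^T\Theta a+\eta^T\big(g(z)+h(z)\big)\\ &\le\sqrt{42\ell}+86\sqrt\ell+\frac{125}{0.3}\sqrt\ell<10^3\sqrt\ell.\end{aligned}$$

So layer $j$ is quiet at time $t+1$. The exceptional probabilities add up to at most $4e^{-\ell/2}$. □

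### 4.5 The number of rounds

We exclude the following exceptional events:

- those of Lemma 4.4, for all even $j$ and all $t<T$;
- those of Lemma 4.3(ii) with $F=U_j^t$, for all odd $j$ with $1<j<N$ and all $1\le t\le T$;
- that of Lemma 4.3(i) with $j=j^*$ and $t=T$, where $\omega$ is the part $x_{j^*}$ of the output, truncated to $[0,1]$.

Since $NT\le n$ and $\ell\ge60\log n$, their total probability is at most $5ne^{-\ell/2}\le n^{-2}$.

Suppose that none of them occurs and that the problem is regular. Then $\|M^0\|\le\|M\|\le n^2$ at all times. We claim that at time $t$ all odd layers $j$ with

$$2t+1\le j\le N-2t$$

are quiet.

For $t=0$ this holds because $U_j^0=\{0\}$. Assume that it holds for some $t<T$. Then the even layers with $2t+2\le j\le N-2t-1$ are shielded at time $t$. By Lemma 4.4 they are quiet at time $t+1$. Hence the odd layers with $2t+3\le j\le N-2t-2$ are shielded at time $t+1$, and by Lemma 4.3(ii) they are quiet. This proves the claim.

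The last step of the induction also shows that layer $j^*=2T+1$ is shielded at time $T$. If the output satisfied $x\ge0$ and $\|b-Ax\|\le1$, then Lemmas 3.2 and 4.3(i) would give

$$\frac\sigma2\le\chi_{j^*}^T\omega\le\ell+\frac{82\sigma^2}w=83\ell.$$

This contradicts $\sigma=\rho\ell$. So, for every seed, the probability that the problem is regular and the method succeeds is at most $n^{-2}$.

### 4.6 Proof of Theorem 2.1

We average the last bound over the seed. By Lemma 3.1 the problem is regular with probability at least $1/2$. Hence there is a regular problem on which the method succeeds with probability at most $2n^{-2}\le1/n$. By the same lemma, this problem has properties (i) and (ii). □

## 5 Concluding remarks

We have shown that the polynomial dependence on $n$ in the iteration bounds of IPMs cannot be removed by any choice of iterates, right-hand sides or step sizes. This remains true with randomization and exact arithmetic. It also remains true when each round contains $n^{1-\delta}$ right-hand sides for one scaling, or $n^{1/4-\delta}$ unrelated Newton systems, for any fixed $\delta>0$.

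The result has limitations. It concerns methods that access $A$ through queries, so it says nothing about a method that reads the entries of $A$. The proof of Lemma 4.4 uses that the scaling in (1) is diagonal. The task is to produce an approximate solution, not merely an optimal value. Finally, the constants are far too large to be of practical meaning.

We have not determined the true exponent. For randomized $(1,1)$-methods it lies between $1/8$ and $1/2$. Up to logarithms, our exponent arises as follows. One factor $T$ comes from the number of layers, and one from the number of queries. Three factors $T^2$ come from the ratios $\sigma/\ell$, $w/\sigma$ and $W/w$. The last of these is needed only in Lemma 4.4, so an argument that works with layers of equal width would give the exponent $1/6$. Whether randomized methods can do with $n^{1/2-\delta}$ Newton systems in total remains open.

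## A Technical lemmas

Fix a query and an affine subspace $\mathcal F\subseteq\mathcal E$. Put $z(M)=(\Delta x,\Delta y,\Delta s,u,v)$. Let $\Lambda(z,M)$ be the list of products that this query adds to the record. The map $\Lambda$ is bilinear, and the new part of the record is equivalent to

$$\Phi(M)=\big(z(M),\Lambda(z(M),M)\big).$$

**Lemma A.1** *There are a measure $\nu$ and polynomials $J_\varphi$ on the affine spaces $\mathcal F_\varphi=\mathcal F\cap\Phi^{-1}(\varphi)$ such that, for all Borel $f\ge0$,*

$$\int_{\mathcal F}f\,dM=\int\!\!\int_{\mathcal F_\varphi}f\,|J_\varphi|\,dM\,d\nu(\varphi).$$

*On a line with direction $E$, the degree of $J_\varphi$ is at most $2\operatorname{rk}(E)$.*

**Proof:** System (1) is nonsingular for every $M$, so $\Phi$ is a rational map without poles. As noted in Section 4.1, for $\varphi=(z,\pi)$ in its image we have

$$\mathcal F_\varphi=\{M\in\mathcal F:\Lambda(z,M)=\pi\}.$$

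Let $r$ be the maximal rank of the derivative of $\Phi$ on $\mathcal F$. If $r=0$, then $\Phi$ is constant and there is nothing to prove. Otherwise the rank equals $r$ on a set $\mathcal F'$ whose complement is a proper algebraic subset of $\mathcal F$. The image $\Phi(\mathcal F')$ is semialgebraic of dimension $r$. Let $\nu$ be the $r$-dimensional Hausdorff measure on this image. Near $\nu$-almost every point $\varphi$, the image is a smooth manifold, with tangent space $T_\varphi$ say.

The set $\mathcal F'\cap\mathcal F_\varphi$ is nonempty, and its complement in $\mathcal F_\varphi$ is algebraic. So it has full measure in $\mathcal F_\varphi$. The coarea formula [7, Theorem 3.2.22] now gives the required identity, with $|J_\varphi|$ replaced by the reciprocal of the $r$-dimensional Jacobian of $\Phi$.

We compute this reciprocal at $M\in\mathcal F'\cap\mathcal F_\varphi$. Let $V$ be the orthogonal complement of the direction space of $\mathcal F_\varphi$ in that of $\mathcal F$. By the constant rank theorem, the derivative of $\Phi$ maps $V$ isomorphically onto $T_\varphi$. Let $\Lambda_z^+$ be the pseudoinverse of the restriction of $\Lambda(z,\cdot)$ to $V$. Differentiating $\pi=\Lambda(z,M)$ gives $\dot\pi=\Lambda(\dot z,M)+\Lambda(z,\dot M)$. So the inverse isomorphism is

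$$T_\varphi\to V,\qquad(\dot z,\dot\pi)\mapsto\Lambda_z^+\big(\dot\pi-\Lambda(\dot z,M)\big).$$

Let $J_\varphi(M)$ be the determinant of this map in orthonormal bases. The spaces $T_\varphi$ and $V$ do not depend on $M\in\mathcal F_\varphi$, and the map is affine in $M$. Hence $J_\varphi$ is a polynomial.

Along a line with direction $E$, its degree is at most the rank of the map $\dot z\mapsto\Lambda(\dot z,E)$ on $T_\varphi$. The parts $u$ and $v$ of $\dot z$ vanish. Each block of $E$ therefore occurs in only two products, once as it stands and once transposed. So this rank is at most $2\operatorname{rk}(E)$. □

The objects in this proof can be chosen to depend semialgebraically on the query and on $\mathcal F$. The lemma can therefore be iterated when each query is a Borel function of the earlier record.

**Lemma A.2** *Let $g$ be a standard Gaussian vector and $P$ a real polynomial of degree at most $r$.*

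*(i) For every Borel set $B$,*

$$\mathbf E\big[|P(g)|\,1_{g\in B}\big]\le3^r\,\mathbf E|P(g)|\,\Pr(g\in B)^{1/2}.$$

*(ii) If $g$ is one-dimensional and $a\in\mathbf R$, then*

$$\mathbf E|P(g+a)|\le3^r\big(1+|a|\sqrt r\big)^r\,\mathbf E|P(g)|.$$

**Proof:** Write $\|P\|_{L^i}$ for the norms with respect to Gaussian measure. Hypercontractivity [9, Chapter 5] gives $\|P\|_{L^4}\le3^{r/2}\|P\|_{L^2}$. Hölder's inequality gives $\|P\|_{L^2}\le\|P\|_{L^1}^{1/3}\|P\|_{L^4}^{2/3}$. Together these yield $\|P\|_{L^2}\le3^r\|P\|_{L^1}$. Part (i) now follows from the Cauchy–Schwarz inequality.

For (ii), the expansion of $P$ in Hermite polynomials shows that $\|P'\|_{L^2}\le\sqrt r\,\|P\|_{L^2}$. By Taylor's formula,

$$\|P(\cdot+a)\|_{L^2}\le\sum_{i=0}^r\frac{(|a|\sqrt r)^i}{i!}\|P\|_{L^2}\le\big(1+|a|\sqrt r\big)^r\|P\|_{L^2}.$$

Combining this with the first estimate proves (ii). □

The *leverage scores* of a matrix are the diagonal entries of the orthogonal projection onto its column space. We recall the last lemma without proof.

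**Lemma A.3 (Theorem 2 in [5], with equal thresholds)** *For every real matrix $B$ with $q$ columns and every $\delta>0$ there is a diagonal matrix $0\preceq\Theta\preceq I$ such that all leverage scores of $\Theta B$ are at most $\delta$, and at most $q/\delta$ diagonal entries of $\Theta$ differ from 1.*

These conditions are semialgebraic, so $\Theta$ can be chosen as a Borel function of $B$.
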